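# CAN LATENT PREFERENCES EXPLAIN SOCIAL INFLUENCE? CLASSIFYING THE SMOOTH SINGLE-KERNEL NONLINEAR HAWKES PROCESSES THAT ARE COX PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Events may cluster because people react to earlier events, or because they act independently under shared latent preferences. This paper determines when the second mechanism reproduces the first exactly. We consider finitely many locations whose event rates are a nonlinear function of discounted past counts. The discount kernel is common to all locations, nonnegative, continuously differentiable, positive at lag zero and vanishing at infinity. The response function is positive, nonconstant and continuously differentiable, with at most linear growth and an exponentially bounded gradient. We prove that such a process is a Cox process if and only if the kernel is exponential, the response is a ratio of shifts of a moment generating function, and an explicit function of the two is a Lévy exponent. Within this class, latent preferences cannot imitate influence that only reallocates events, or influence that acts through a latent-class logit. With an exponential kernel, they imitate concave power responses at one location, and an infinite-dimensional family of spatial interactions, perfectly.

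## 1 INTRODUCTION

Crime records and bike rentals can be modeled in two ways. In a self-exciting model, each event changes the rates of later events. In a preference-driven model, people choose times and places according to latent utilities, and the events have no effect on one another. The two accounts disagree about interventions: preventing an event changes the future in the first and changes nothing else in the second.

The paper *Preference-Driven Spatial-Temporal Counting Process Models* [PD] proposes a gated latent-class choice model as an alternative to triggering kernels. It lets utilities absorb social influence, and it uses the model to explain another fitted point process. This raises a basic question. Suppose that people really do respond to recent events, through a logit, a sparse gate or some other rule. Can utilities that are unaffected by those events generate the same data?

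We allow the utilities to be arbitrary random functions of time, so the question is whether a nonlinear Hawkes process is a Cox process. For the linear Hawkes process the answer was found recently [HC]. Choice rules, however, are nonlinear and couple the locations. The Poisson cluster representation is then unavailable, and the response function is a second infinite-dimensional unknown.

Under the smoothness and growth assumptions (A1)–(A2) of Section 4, we make three contributions. First, we give necessary and sufficient conditions on the kernel and the response, for any finite number of locations. Second, whenever a preference-driven explanation exists, we construct one from a Lévy-driven Ornstein–Uhlenbeck process. Third, we decide the question for standard rules. The kernel alone does not settle it: with the same exponential kernel, a square-root response gives a Cox process, while logistic and softplus responses do not.

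## 2 RELATED WORK

**Self-Exciting and Cox Processes** The distinction between true and apparent contagion goes back at least to Feller (1943). Hawkes (1971) exhibited a self-exciting process and a Cox process with equal second-order properties. Jung & Lee (2026) study spurious cross-excitation caused by a common signal, and Kresin et al. (2026) study third-order evidence for temporal direction. Miscouridou et al. (2022) fit both mechanisms together. The closest work is [HC], which shows that a linear Hawkes process is Cox exactly when its kernel is zero or exponential. The special role of the exponential kernel is due to that paper. *We treat the nonlinear processes of Brémaud & Massoulié (1996), for which the response must be classified as well.*

**Choice Models with Social Interaction** Manski (1993) formulated the difficulty of separating social effects from shared unobservables. Brock & Durlauf (2001) placed social terms inside logit utilities. Without discounting, our question is close to asking which urn schemes are exchangeable (Hill et al., 1987), and condition (ii) below is the analogue of de Finetti's predictive formula. *We identify the further conditions that fading memory imposes.*

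**Latent Log-Intensities** Log-Gaussian Cox processes (Møller et al., 1998) have Lévy-based counterparts (Hellmund et al., 2008). The multiplicative recursion in Appendix B.3 is a form of the product autoregression of McKenzie (1982). *Here the Lévy structure is a conclusion, with no assumption made on the latent process.*

## 3 BACKGROUND

There are $M$ locations, and $e_m$ is the $m$-th unit vector. We write $\mathbb R_+=[0,\infty)$, $|y|=\sum_m|y_m|$ and $y^x=\prod_m y_m^{x_m}$, with $0^0=1$. Exponentials and logarithms of vectors act coordinatewise.

### 3.1 PREFERENCE-DRIVEN COUNTS AS COX PROCESSES

A point process is *Cox* if its law is a mixture of Poisson laws. The directing random measure may be any locally finite one.

Suppose that each latent class has an activity rate, a gate and a utility vector, all random and varying in time. Given these, suppose that the classes act at independent Poisson times and choose locations independently. The resulting process is Cox. Conversely, a Cox process with positive intensity vector $X(t)$ is a one-class logit model with utilities $\log X(t)$ and activity rate $|X(t)|$.

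### 3.2 LÉVY EXPONENTS

We call $\Psi:\mathbb R_+^M\to\mathbb R$ a *Lévy exponent* if $\mathbb E e^{x\cdot L_s}=e^{s\Psi(x)}$ for some Lévy process $L$ in $\mathbb R^M$. These functions are described by the Lévy–Khintchine formula (Sato, 1999), and they are closed under positive linear combinations.

## 4 THE MODEL: SOCIALLY REINFORCED SPATIAL-TEMPORAL CHOICE

The process $N$ consists of events $(t_i,m_i)\in[0,\infty)\times[M]$ and starts with an empty history. Its *exposure* and conditional intensities are

$$x(t)=\sum_{t_i<t}\varphi(t-t_i)\,e_{m_i},\qquad \lambda_m(t)=F_m(x(t)). \tag{1}$$

We assume the following throughout.

- **(A1)** The kernel $\varphi:\mathbb R_+\to\mathbb R_+$ is $C^1$, with $\varphi(0)=1$ and $\varphi(u)\to0$ as $u\to\infty$.
- **(A2)** The response $F:\mathbb R_+^M\to(0,\infty)^M$ is $C^1$, with $|F(x)|\le C(1+|x|)$ and $\|\nabla F(x)\|\le Ce^{C|x|}$.

Comparison with a linear birth process shows that $N$ does not explode.

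All spatial interaction is contained in $F$. For example, letting recent events shift the gate scores and utilities of [PD], through matrices $E^h$ and $D^h$, gives

$$F_m(x)=\bar\lambda\sum_{h=1}^H\pi^h\,
\frac{\alpha\text{-entmax}_m(z^h+E^hx)\,e^{(u^h+D^hx)_m}}{\sum_j\alpha\text{-entmax}_j(z^h+E^hx)\,e^{(u^h+D^hx)_j}}. \tag{2}$$

For $1\le\alpha<2$, the entmax map (Peters et al., 2019) is $C^1$ with bounded Jacobian. So (2) satisfies (A2) provided that, at every $x$, each location is considered by some class.

## 5 CLASSIFICATION ANALYSIS

If $F$ is constant, then $N$ is Poisson. The following theorem settles the remaining cases.

**Theorem 1.** *Assume (A1)–(A2), and let $F$ be nonconstant. Then $N$ is a Cox process if and only if all of the following hold.*

*(i) $\varphi(u)=e^{-\beta u}$ for some $\beta>0$.*

*(ii) There is a random vector $U\in\mathbb R^M$ such that $Z(x)=\mathbb Ee^{x\cdot U}$ is finite on $\mathbb R_+^M$ and*
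$$F_m(x)=\frac{Z(x+e_m)}{Z(x)}\qquad\text{for all }x\in\mathbb R_+^M,\ m\in[M].$$

*(iii) The following function is a Lévy exponent:*
$$\Psi(x)=\beta\,x\cdot\nabla\log Z(x)-|F(x)|+|F(0)|. \tag{3}$$

Here $x\cdot\nabla Z(x)$ means $\mathbb E[(x\cdot U)e^{x\cdot U}]$, which is continuous on the closed orthant. The response determines the integer moments of $e^U$, and these determine its law. Thus $F$ and $\beta$ determine $Z$ and $\Psi$.

The explanation is explicit. Let $L$ have exponent $\Psi$ and be independent of $U$. Set

$$\log X(-u)=e^{-\beta u}U+\int_0^u e^{-\beta(u-s)}\,dL_s,\qquad u\ge0. \tag{4}$$

Weight the law of $X$ by $\exp\big(\int_{-T}^0|X(s)|\,ds-T|F(0)|\big)$. Then $N$ on $[0,T]$ has the law of the Cox process with intensity $X(\cdot-T)$.

Theorem 1 also holds for a stationary version of (1) with finite mean rate, provided that $\varphi$ is bounded by a nonincreasing integrable function (Appendix B.4).

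The main step is the necessity of (i). A nonexponential kernel allows two histories with equal exposure but different rates of decay. The jump measure of any latent intensity turns out to be affine in that rate. Applying Cauchy–Schwarz to $k$ successive jumps, and letting $k\to\infty$, shows that the jump measure also satisfies a log-convexity inequality in the rate. Together these force it not to depend on the rate, which makes $F$ grow exponentially. The passage $k\to\infty$ is an instance of the familiar tensor power trick.

## 6 APPLICATIONS

### 6.1 INFLUENCE THAT PREFERENCES CANNOT EXPLAIN

**Corollary 1.** *Assume (A1)–(A2), and let $F$ be nonconstant. In each case below, $N$ is not Cox, whatever the kernel.*

*(a) The total rate $|F|$ is constant, as in (2).*

*(b) $F$ is a latent-class logit with an option not to act: for some $w_h>0$,*
$$F_m(x)=\sum_{h=1}^H w_h\frac{e^{(u^h+D^hx)_m}}{1+\sum_je^{(u^h+D^hx)_j}}.$$

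*(c) $M=1$ and $F(x)=c\log(1+e^{a+bx})$.*

Part (a) requires no particular form of choice rule. Fading memory is essential for it. If $\varphi\equiv1$ were allowed, a Pólya urn sampled at Poisson times would be a counterexample.

### 6.2 INFLUENCE THAT PREFERENCES EXPLAIN EXACTLY

**Corollary 2.** *Let $\varphi(u)=e^{-\beta u}$ with $\beta>0$.*

*(a) For $M=1$, $c,\mu>0$ and $0<p\le1$, each of the responses*
$$F(x)=c(\mu+x)^p,\qquad F(x)=c\,\frac{\mu+x}{1+\mu+x}$$
*gives a Cox process.*

*(b) Let $S$ be a Lévy process in $\mathbb R^M$ with nondecreasing coordinates and finite mean. Let $a\in(0,\infty)^M$ satisfy $|a|<\beta$. There is a response $F\le a$ satisfying (A2) for which $N$ is Cox and (3) is the exponent of $L_s=\beta s\log a-S_s$.*

The case $p=1$ is the linear process of [HC]. The other powers have the form of an unnormalized entmax gate with a fixed threshold and $\alpha=1+1/p$. In part (b), distinct laws of $L$ give distinct responses, and the coordinates of $S$ may have any dependence. For all these processes, no amount of observational event data can distinguish social influence from latent preferences.

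## 7 CONCLUSION

Under (A1)–(A2), Theorem 1 decides when a socially reinforced counting process has an exact preference-driven explanation. The answer depends on both the memory and the choice rule. The theorem concerns equality of laws, so it does not give the sample size needed to detect influence. Nonsmooth responses, singular kernels and kernels that vary between pairs of locations are not covered.

## APPENDIX OVERVIEW

Appendix A turns the Cox property into a moment problem. Appendix B proves Theorem 1, and Appendix C proves the corollaries. We use three standard facts.

- **(D) Determinacy.** Two finite signed measures on $\mathbb R^d$ coincide if they have equal moments and their variations integrate $e^{\epsilon|y|}$ for some $\epsilon>0$. A positive measure with the same moments as such a measure also has an exponential moment.
- **(H) Haviland's theorem (1936).** A linear functional on polynomials that is nonnegative on every polynomial nonnegative on $\mathbb R_+^d$ is integration against a positive measure on $\mathbb R_+^d$.
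- **(C) Closure.** Mixtures and distributional limits of Cox processes are Cox (Kallenberg, 2017, Chapters 3–4).

## A A MOMENT CRITERION

A *list* is a sequence $\xi=((t_i,m_i))_{i=1}^n$ with $t_1\le\dots\le t_n\le0$. Put
$$x^\xi(s)=\sum_{t_i\le s}\varphi(s-t_i)e_{m_i},\qquad g(x)=|F(x)|-|F(0)|,$$
and define

$$J(\xi)=\prod_{i=1}^nF_{m_i}\Big(\sum_{j<i}\varphi(t_i-t_j)e_{m_j}\Big)\,\exp\Big(-\int_{-\infty}^0g(x^\xi(s))\,ds\Big).$$

This function is positive and continuous in the ordered times. For a process $X$, write $X^\xi=\prod_iX_{m_i}(t_i)$.

**Lemma 1.** *$N$ is Cox if and only if there is a measurable $\mathbb R_+^M$-valued process $(X(t))_{t\le0}$ with $\mathbb EX^\xi=J(\xi)$ for every list. Each $X(t)$ then has an exponential moment.*

*Proof.* Shift the window $[0,T]$ to $[-T,0]$. The Janossy density of $N$, that is, the likelihood of observing exactly $\xi$, is $e^{-T|F(0)|}J(\xi)$. A Cox process directed by $\Lambda$ on this window has Janossy measures $\mathbb E[e^{-|\Lambda|}\Lambda^{\otimes n}]$, where $|\Lambda|$ is the total mass (Daley & Vere-Jones, 2003, Chapters 5–7).

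Suppose that $X$ exists, and put
$$W_T=\exp\Big(\int_{-T}^0|X(s)|\,ds-T|F(0)|\Big).$$
Expanding the exponential shows that $\mathbb EW_T$ is the total probability of all configurations, which is one. Under the weight $W_T$, the Cox process with intensity $X$ has the Janossy densities of $N$. Let $T\to\infty$ and use (C).

Conversely, suppose that $N$ is Cox. Weight the law of $\Lambda$ by $e^{T|F(0)|-|\Lambda|}$. This is a probability law under which the moment measures of $\Lambda$ have densities $J$, evaluated at the sorted points. For an interval $I$, put $X_{m,I}=\Lambda(I\times\{m\})/|I|$.

Let the endpoints of $I$ and $I'$ tend to $t$, and let $p$ be even. All moments $\mathbb E[X_{m,I}^jX_{m,I'}^{p-j}]$ have the same limit, so $\mathbb E(X_{m,I}-X_{m,I'})^p\to0$. Hence $X_{m,I}$ converges in every $L^p$ to a limit $X_m(t)$ that does not depend on how the intervals shrink. Choosing disjoint intervals in the order of a given list yields $\mathbb EX^\xi=J(\xi)$.

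By (A2), $\mathbb EX_m(t)^n\le e^{|t||F(0)|}C^nn!$, which gives the exponential moment. By (D), the finite-dimensional laws are consistent as $T$ varies. They define a process on $(-\infty,0]$. It is $L^2$-continuous and so has a measurable version. ∎

When a location $m$ is fixed, we write $f(x)=F_m(xe_m)$ and $\ell=f'/f$. For scalar $x$ we abbreviate $g(xe_m)$ to $g(x)$. Also, $\Delta h(x)=h(x+1)-h(x)$.

**Lemma 2.** *Suppose that $N$ is Cox and $F_m$ is nonconstant. Then $f(n+1)>f(n)$ for all integers $n\ge0$, and $\Delta\ell$ does not vanish identically on any half-line.*

*Proof.* The kernel takes every value in $(0,1)$, so every point of $\mathbb R_+^M$ equals $x^\xi(0)$ for some list. Since $\mathbb E[X^\xi X_m(0)]=J(\xi)F_m(x^\xi(0))$, the variable $Y=X_m(0)$ is not almost surely constant. Moreover,
$$\mathbb E[Y^n(Y-f(n))^2]=\mathbb E[Y^n]\,f(n)\,\big(f(n+1)-f(n)\big).$$
So the first claim can fail only if $Y\in\{0,a\}$ almost surely, for some $a>0$.

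In that case $Y^2=aY$. Multiplying by $X^\xi$ and taking expectations gives $f=a$ on $[1,\infty)$. Take $u$ with $\varphi(u)>0$ and $n$ with $n\varphi(u)\ge1$. Then $\mathbb E[X_m(-u)^n(a-Y)]=0$. The integrand is nonnegative, so this also holds with $n=1$, which says that $f(\varphi(u))=a$. Letting $\varphi(u)\downarrow0$ gives $\mathbb EY=a$. Thus $Y=a$ almost surely, a contradiction.

If $\Delta\ell=0$ on a half-line, then $f(x+1)/f(x)$ is constant there. By the first claim the constant exceeds one, contradicting linear growth. ∎

## B PROOF OF THEOREM 1

### B.1 SUFFICIENCY

Assume (i)–(iii), and define $X$ by (4). For every list,
$$\log X^\xi=x^\xi(0)\cdot U+\int_0^\infty x^\xi(-s)\cdot dL_s.$$
Therefore
$$\mathbb EX^\xi=Z(x^\xi(0))\exp\int_{-\infty}^0\Psi(x^\xi(s))\,ds.$$
This formula is immediate for step integrands. It extends by uniform integrability, because $\Psi$ is continuous on the orthant.

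The function $s\mapsto\log Z(x^\xi(s))$ starts at zero. By (ii), it jumps at each event by the logarithm of that event's intensity. By (3), its derivative between events is $-(\Psi+g)(x^\xi(s))$. Substitution gives $\mathbb EX^\xi=J(\xi)$, and Lemma 1 applies. ∎

### B.2 THE KERNEL MUST BE EXPONENTIAL

Suppose that $N$ is Cox, and fix $m$ with $F_m$ nonconstant. In this subsection all events are at location $m$, exposures are scalars, and $X$ means $X_m$. Put $\beta=-\varphi'(0)$. A sum of lists means their merger.

**Lemma 3.** *Let $\xi$ be a list and $t<0$. Let $y=x^\xi(t)$, and let $w$ be the right derivative of $x^\xi$ at $t$. Then*
$$\lim_{\delta\downarrow0}\delta^{-1}\mathbb E\big[X^\xi(X(t)-X(t+\delta))^2\big]=q(y,w)\,\mathbb E[X^\xi X(t)^2],$$
*where*
$$q(y,w)=-w\,\Delta\ell(y)+2\beta\,\ell(y+1)-\Delta^2g(y).$$

*Proof.* Let $J_j(\delta)$ be the value of $J$ after adding $2-j$ events at $t$ and $j$ events at $t+\delta$. The expectation on the left is $J_0-2J_1+J_2$. The three functions agree at $\delta=0$, and $J_0$ is constant.

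After time $t+\delta$, the derivative of the exposure in $\delta$ is proportional to $j$. So its effect on $(\log J_j)'(0)$ is $j\kappa$, for a number $\kappa$ independent of $j$. The remaining terms come from the intensities of the two new events and the integral over $(t,t+\delta)$. This gives
$$(\log J_1)'(0)=\kappa+(w-\beta)\ell(y+1)+g(y+2)-g(y+1),$$
$$(\log J_2)'(0)=2\kappa+w\big(\ell(y)+\ell(y+1)\big)+g(y+2)-g(y).$$
Subtract twice the first line from the second. ∎

Assume, for a contradiction, that $\varphi$ is not exponential.

**Step 1: equal exposures with different slopes.** Consider lists with strictly negative times, and their exposure and its slope at time $0$. Suppose that the slope were a function of the exposure. That function would be additive on $(0,\infty)$. It would map $\varphi(u)$ to $\varphi'(u)$, so it would be bounded on some interval and hence linear. Then $\varphi$ would be exponential.

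So there are lists $A,B$ with equal exposures and different slopes. Adding a common list raises the exposure by any desired amount. Hence, for every sufficiently large $x$, we can choose $A,B$ such that
$$2A,\quad A+B,\quad 2B$$
all have exposure $x$, with slopes $v-d,\ v,\ v+d$ for some $v$ and some $d\ne0$. Fix such an $x$.

Let $P$ be any of these three lists. Under the weight $X^P/J(P)$, the variable $X(0)$ has moments
$$b_n=f(x)f(x+1)\cdots f(x+n-1).$$
By (D), its law $\nu$ is the same for all three lists.

**Step 2: successive jumps.** Let $P$ have slope $w$, and put $r_w(n)=q(x+n,\,w-\beta n)$. Take times $t_1<\dots<t_k<0$ later than all events in $A$ and $B$. For a polynomial $p$ in $y_0,\dots,y_k$, consider
$$\frac1{J(P)}\,\mathbb E\Big[X^P\,p\big(X(t_1),\dots,X(t_k),X(0)\big)\prod_{i=1}^k\frac{(X(t_i)-X(t_i+\delta_i))^2}{\delta_i}\Big],$$
where the intervals $[t_i,t_i+\delta_i]$ are disjoint and lie before $0$.

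Let $\delta_1\downarrow0$, then $\delta_2\downarrow0$, and so on. At stage $i$, expand the later squares and apply Lemma 3. The factor $q$ depends only on events up to $t_i$, so it is common to all terms of that expansion. Finally let all $t_i\uparrow0$. The limit is the linear functional $\mathcal L_w$ given by

$$\mathcal L_w(y^n)=b_{|n|+2k}\prod_{i=1}^k r_w\big(n_0+\dots+n_{i-1}+2(i-1)\big). \tag{5}$$

By construction, $\mathcal L_w$ is nonnegative on polynomials that are nonnegative on the orthant. Using the weight $(sX^A-X^B)^2$ in place of $X^P/J(P)$ shows that the same is true of

$$s^2J(2A)\,\mathcal L_{v-d}-2sJ(A+B)\,\mathcal L_v+J(2B)\,\mathcal L_{v+d},\qquad s\in\mathbb R. \tag{6}$$

**Step 3: a product representation.** Since $(b_n)$ is a moment sequence, $f(x+n)\ge f(x)$. Thus (A2) gives $|r_w(n)|\le C_1^{n+1}$ and $b_n\le C_1^nn!$ for some $C_1$.

Take $k=1$. By (H), $\mathcal L_w$ is integration against a positive measure $\mu$, and the bounds above give it an exponential moment. By (5) and (D), the $y_1$-marginal of $y_0^n\mu$ is $r_w(n)\,y^{n+2}\nu(dy)$. Therefore
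$$\int_{y_1>0}(y_0/y_1)^n\,d\mu=b_2\,r_w(n).$$
So $r_w$ is the moment sequence of a positive measure $\rho_w$ on $\mathbb R_+$. The bound on $r_w$ makes its support compact. Because $r_w$ is affine in $w$,

$$\rho_v=\tfrac12(\rho_{v-d}+\rho_{v+d}). \tag{7}$$

For general $k$, formula (5) now shows that $\mathcal L_w$ is integration against the image of
$$y^{2k}\nu(dy)\prod_{i=1}^kR_i^{2(i-1)}\rho_w(dR_i)$$
under the map $y_k=y$, $y_{i-1}=R_iy_i$. These image measures have exponential moments. By (H) and (D), their signed combination (6) is a positive measure.

**Step 4: letting $k\to\infty$.** Fix a compact set $S\subset(0,\infty)$. On the open orthant, take the bounded nonnegative function $\prod_iR_i^{-2(i-1)}\mathbf 1_S(R_i)$, where $R_i=y_{i-1}/y_i$, and extend it by zero. Its integral against the measure representing $\mathcal L_w$ is $b_{2k}\rho_w(S)^k$. Positivity of (6) for every $s$ gives
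$$J(A+B)^2\rho_v(S)^{2k}\le J(2A)J(2B)\,\rho_{v-d}(S)^k\rho_{v+d}(S)^k.$$

Take $k$-th roots and let $k\to\infty$. This yields $\rho_v(S)^2\le\rho_{v-d}(S)\rho_{v+d}(S)$. Together with (7), it forces $\rho_{v-d}(S)=\rho_{v+d}(S)$.

The two measures therefore agree on $(0,\infty)$, so $r_{v-d}(1)=r_{v+d}(1)$. By the formula for $q$, this means $\Delta\ell(x+1)=0$. Since $x$ was any sufficiently large number, Lemma 2 is contradicted. Hence $\varphi(u)=e^{-\beta u}$, and (A1) gives $\beta>0$. ∎

### B.3 THE CONDITIONS ON THE RESPONSE

We return to all $M$ locations. For $x\in\mathbb R_+^M$ and a list $\eta=((t_i,m_i))$ in $[t,0]$, put $\bar x(s)=e^{-\beta(s-t)}x$ and
$$K_t(x;\eta)=\prod_iF_{m_i}\Big(\bar x(t_i)+\sum_{j<i}\varphi(t_i-t_j)e_{m_j}\Big)\exp\Big(-\int_t^0\big[g(\bar x+x^\eta)-g(\bar x)\big]ds\Big).$$
This is continuous in $x$, and $K_{t-u}(x;\eta)=K_t(e^{-\beta u}x;\eta)$.

Let $Z_t(x)=\mathbb EX(t)^x$. It is positive because $\mathbb E\prod_mX_m(t)>0$.

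**Lemma 4.** *Every $X_m(t)$ is almost surely positive. For all $x\in\mathbb R_+^M$, $t\le0$ and lists $\eta$ in $[t,0]$,*
$$\mathbb E[X(t)^xX^\eta]=Z_t(x)K_t(x;\eta). \tag{8}$$

*Proof.* For integer vectors $x$, (8) follows from Lemma 1. We show that if it holds for $x$, for all $t$ and $\eta$, then it holds for $x/2$.

Let $u=(\log2)/\beta$ and $\mathcal F_t=\sigma(X(s):t\le s\le0)$. For an integer vector $n$, compare (8) for $(t-u,2n)$ with (8) for $(t,n)$. Fact (D), applied to finitely many times in $[t,0]$, gives
$$\mathbb E[X(t-u)^{2n}\mid\mathcal F_t]=c_nX(t)^n$$
for constants $c_n$. In particular, $X_m(t)=0$ implies $X_m(t-u)=0$ almost surely.

Let $S$ be the support of $x$. On the event that $X_m(t)>0$ for all $m\in S$, consider
$$V=\big(X_m(t-u)/\sqrt{X_m(t)}\big)_{m\in S}.$$
Conditionally on $\mathcal F_t$, it has an exponential moment, and its moments with all exponents even are deterministic. Attach independent symmetric signs to its coordinates and apply (D). This shows that the conditional law of $V$ is deterministic. Hence, for a constant $c>0$,
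$$\mathbb E[X(t-u)^x\mid\mathcal F_t]=c\,X(t)^{x/2}.$$
Off the event above, both sides vanish. Multiply by $X^\eta$ and use (8) for $(t-u,x)$. Normalizing by the case of empty $\eta$ gives (8) for $(t,x/2)$.

Thus (8) holds for all dyadic $x$. Approximating by dyadic vectors with the same support gives it for all $x$.

Finally, take $x=\epsilon e_m$ and $\eta=((t,m))$, and let $\epsilon\downarrow0$. We obtain $\mathbb EX_m(t)=\mathbb P(X_m(t)>0)\,\mathbb EX_m(t)$, which proves positivity. ∎

Set $U=\log X(0)$ and $Z=Z_0$. Equation (8) with $t=0$ and $\eta=((0,m))$ is condition (ii).

To prove (iii), put $G_u(x)=\int_0^ug(e^{-\beta s}x)\,ds$. The process (1), started with exposure $x$ at time $-u$, has Janossy density $e^{-u|F(0)|-G_u(x)}K_{-u}(x;\eta)$ on $(-u,0]$. These densities have total mass one. Summing and integrating (8) over $\eta$ therefore gives
$$\mathbb E[X(-u)^xW_u]=Z_{-u}(x)e^{G_u(x)}.$$

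For integer $x$, the right side equals $Z(x)$ by the definition of $J$. By (D), the $W_u$-weighted law of $X(-u)$ is the law of $X(0)$. It follows that $Z_{-u}(x)=Z(x)e^{-G_u(x)}$ for every $x\in\mathbb R_+^M$.

Now compare (8) for $(-u,x)$ and for $(0,e^{-\beta u}x)$, with $\eta$ located at time $0$. By (D),
$$\mathbb E[X(-u)^x\mid X(0)]=\frac{Z_{-u}(x)}{Z(e^{-\beta u}x)}\,X(0)^{e^{-\beta u}x}.$$
So $Y_u=\log X(-u)-e^{-\beta u}U$ satisfies

$$\mathbb Ee^{x\cdot Y_u}=\frac{Z(x)e^{-G_u(x)}}{Z(e^{-\beta u}x)}=\exp\int_0^u\Psi(e^{-\beta s}x)\,ds, \tag{9}$$

where $\Psi$ is the continuous function (3), and $\Psi(0)=0$.

Fix $s>0$. Let $V_n$ be the exponential of a sum of $n$ independent copies of $Y_{s/n}$. By (9), $\mathbb EV_n^x\to e^{s\Psi(x)}$ for every $x\in\mathbb R_+^M$. Moments of every order are bounded in $n$. So a subsequence converges in law to a vector $V$ with $\mathbb EV^x=e^{s\Psi(x)}$.

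Taking $x=\epsilon e_m\to0$ shows that $V$ is strictly positive. The laws of $\log V$, indexed by $s$, form a convolution semigroup, since a moment generating function on an open set determines the law. Hence $\Psi$ is a Lévy exponent. This completes the proof of Theorem 1. ∎

### B.4 STATIONARY VERSIONS

Suppose that $\varphi$ has a nonincreasing integrable envelope. Let $N^*$ be a stationary version of (1) with finite mean rate.

If $N^*$ is Cox, its future remains Cox after conditioning on its past up to time $0$, and then on the absence of events in $(0,R]$. For almost every past, the exposure it leaves after time $R$ tends to zero uniformly as $R\to\infty$. The Janossy densities on $(R,R+T]$ therefore converge to those of $N$ on $(0,T]$. By Scheffé's lemma and (C), $N$ is Cox.

Conversely, assume (i)–(iii). Equation (8) and the first part of the proof of Lemma 1 show that the process started from any exposure is Cox. By (C), $N^*$ is Cox on every half-line $[s,\infty)$, and hence on the line. ∎

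## C PROOFS OF THE COROLLARIES

### C.1 PROOF OF COROLLARY 1

Suppose that $N$ is Cox, so that (i)–(iii) hold.

**(a)** We have $\mathbb E|e^U|=|F(0)|$ and $\mathbb E|e^U|^2=\sum_mF_m(0)|F(e_m)|=|F(0)|^2$. So $U$ is supported on a level set of the strictly convex function $y\mapsto\sum_me^{y_m}$.

Since $g=0$, (9) shows that $U$ has the law of $e^{-\beta u}U'+\int_0^ue^{-\beta s}dL_s$, where $U'$ is a copy of $U$ independent of $L$. Letting $u\to\infty$ shows that $U$ is infinitely divisible. In particular, it has the law of a sum of two independent copies of some vector.

If that vector had distinct support points $a,b$, the level set would contain $2a$, $a+b$ and $2b$. This contradicts strict convexity. Hence $U$ is constant, and so is $F$, a contradiction.

For (b) and (c), fix $m$ with $F_m$ nonconstant. Take second differences of $x\mapsto\Psi(xe_m)$, using (3) on one side and the Lévy–Khintchine formula on the other. For $x>0$,

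$$r(x):=\beta x\,\Delta\ell(x)+2\beta\ell(x+1)-\Delta^2g(x)=\sigma^2+\int e^{xy}(e^y-1)^2\,\Pi(dy), \tag{10}$$

where $\sigma^2$ and $\Pi$ are the Gaussian variance and Lévy measure of the $m$-th coordinate of $L$. Thus $r$ extends holomorphically to $\operatorname{Re}z>0$ and is bounded on each vertical line.

**(b)** Each of $f,g,\ell,\Delta\ell$ is a ratio of finite sums $\sum_jc_je^{a_jz}$ with real $a_j$. On a vertical line far enough to the right, the leading term of any nonzero such sum dominates. So these functions are bounded on that line. By Lemma 2, $\Delta\ell\not\equiv0$, so $|\Delta\ell|$ is also bounded away from zero there. The term $\beta z\,\Delta\ell(z)$ makes $r$ unbounded on the line, a contradiction.

**(c)** Lemma 2 gives $b>0$. Write $f(z)=c(a+bz+h(z))$, where, for large $\operatorname{Re}z$,
$$h(z)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}e^{-j(a+bz)}.$$
On a vertical line in this region, as $|\operatorname{Im}z|\to\infty$,
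$$r(z)=(\beta/b)\,\Delta h'(z)-c\,\Delta^2h(z)+o(1).$$

Put $\theta_j=1-e^{-jb}$. By this expansion, the mean value of $r(z)e^{jbz}$ along the line is
$$\frac{(-1)^{j+1}e^{-ja}}{j}\,\theta_j(\beta j-c\theta_j),$$
which is negative for large even $j$. By (10), the same mean value is $\theta_j^2\,\Pi(\{-jb\})\ge0$, a contradiction. ∎

### C.2 PROOF OF COROLLARY 2

**(a)** In both cases $F'$ is completely monotone. So $F(0)-F$ is the exponent of the negative of a subordinator. It remains to find $Z$ and to show that $x(\log Z)'(x)$ is a Lévy exponent.

For the power response, take $Z(x)=c^x\big(\Gamma(\mu+x)/\Gamma(\mu)\big)^p$. This is a moment generating function because the logarithm of a gamma variable is infinitely divisible. Let $\psi=\Gamma'/\Gamma$ and $k(y)=e^{-\mu y}/(1-e^{-y})$. Gauss's formula for $\psi$ and integration by parts give
$$x\psi(\mu+x)-x\psi(\mu)=x\int_0^\infty(1-e^{-xy})k(y)\,dy=\int_0^\infty(e^{-xy}-1+xy)\big(-k'(y)\big)\,dy.$$
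Since $k$ decreases, this is a Lévy exponent. So is $x(\log Z)'(x)=x\log c+p\,x\psi(\mu+x)$.

For the saturating response, take $Z(x)=c^x\mu/(\mu+x)$. It corresponds to $U=\log c-E$, where $E$ is exponential with rate $\mu$. Then $x(\log Z)'(x)=x\log c-x/(\mu+x)$, which is the exponent of a compound Poisson process with drift.

**(b)** Let $\Psi$ be the exponent of $L$, and put $U_u=e^{-\beta u}U_0+\int_0^ue^{-\beta(u-s)}dL_s$. The distance $D_u=\log a-U_u$ satisfies
$$D_u=e^{-\beta u}D_0+\int_0^ue^{-\beta(u-s)}dS_s,$$
so the set $\{y\le\log a\}$ is invariant. On this set define the semigroup
$$P_uh(y)=\mathbb E_y\Big[h(U_u)\exp\int_0^u|e^{U_s}|\,ds\Big].$$
Its weight lies in $[1,e^{|a|u}]$, and it preserves bounded continuous functions.

The probability measures $\nu$ on this set with $\int|\log a-y|\,d\nu\le R$ form a weakly compact convex set. The map $\nu\mapsto\nu P_1/\nu P_1(1)$ is continuous. It preserves that set for large $R$, because $|a|<\beta$ gives
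$$e^{|a|}\big(e^{-\beta}R+\mathbb E|S_1|\big)\le R.$$

By the Schauder–Tychonoff theorem, $\nu_1P_1=e^\lambda\nu_1$ for some $\nu_1$ and $\lambda$. Let $\nu$ be the normalization of $\int_0^1e^{-\lambda s}\nu_1P_s\,ds$. It has a finite first moment, and $\nu P_u=e^{\lambda u}\nu$ for all $u\ge0$.

Let $Z$ be the moment generating function of $\nu$, and define $F$ by (ii). Apply the last identity to $h(y)=e^{x\cdot y}$ and differentiate at $u=0$:
$$\Psi(x)Z(x)-\beta\,x\cdot\nabla Z(x)+\sum_mZ(x+e_m)=\lambda Z(x).$$
At $x=0$ this gives $\lambda=|F(0)|$, so the identity is (3).

Finally, $F\le a$ because $e^U\le a$ for $U\sim\nu$. The function $Z$ is $C^1$, with $|\nabla Z(x)|\le e^{C|x|}\mathbb E|U|$ and $Z(x)\ge e^{x\cdot\mathbb EU}$. Hence (A2) holds, and Appendix B.1 shows that $N$ is Cox. ∎
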